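# Worst-case sample sizes for network comparison by ego-network sub-sampling

Claude

*Autonomous unpublished manuscript*

Large networks can be compared through the small subgraphs in the neighbourhoods, or ego-networks, of their nodes. Experiments with the Netdis score suggest that a small sample of ego-networks is enough, but the supporting theory needs neighbourhoods of similar size with little overlap. Here we find worst-case sample sizes with no assumption on the degrees or the generating model. The task is to estimate the centred sums behind Netdis to within a small fixed fraction of the total observed and expected count. For four-node subgraphs in two-step ego-networks of a connected network with $n$ nodes, the answer has three parts. If there is no centring, or the expected counts vanish with density as in an Erdős–Rényi graph, then order $n^{52/61}$ ego-networks suffice for plain averaging, and no method that sees the sample without node labels does better. If the centring uses density bins and is non-zero in the lowest bin, all such methods need order $n$. With node labels, and with binned or no centring, an estimator based on overlaps needs only order $n^{4/5}$, which is optimal even for adaptive sampling. We also find the exact exponents for three-step and four-step ego-networks. The same sample sizes govern the score itself when both vectors of centred sums are comparable in size to the larger total count.

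---

Alignment-free methods compare networks without matching their nodes, typically by counting small connected subgraphs<sup>1</sup>. Netdis<sup>2</sup> makes these counts in the two-step ego-network of every node, subtracts expected counts taken from a reference, and compares the resulting sums. For very large or partly observed networks it is not feasible to visit every ego-network.

Ali *et al.*<sup>3</sup> therefore proposed summing over a random sample. They found that 10% of the ego-networks, and in large simulated networks as few as ten, often preserved the classification. They asked whether the sample has to be a fixed proportion of the network or only of a fixed absolute size. Their Gaussian approximation, which builds on Holmes and Reinert<sup>4</sup>, is informative when neighbourhoods are similar in size and overlap little. These conditions fail around hubs. They also showed that a small hidden clique can defeat the procedure, and they raised the use of three-step and four-step ego-networks.

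More is known about sampling for global subgraph counts. Gjoka *et al.*<sup>5</sup> give estimators based on ego-networks, and Klusowski and Wu<sup>6</sup> obtain minimax rates in terms of the maximum degree. Sublinear algorithms for stars, degree moments and cliques<sup>7–9</sup> need no degree bound, but they choose their queries adaptively. Plain averaging is fragile: from sampled degrees alone, a sublinear sample cannot approximate the average degree to a factor better than two<sup>10</sup>. These results do not cover the Netdis sums, in which a subgraph is counted once for every ego-network that contains it. To our knowledge, no sublinear sample size was known to suffice for these sums on all connected networks.

We show that the answer to the question of Ali *et al.* depends on the centring, and on whether nodes can be recognised across ego-networks. The positive result for plain averaging rests on a sharp inequality which says that a few ego-networks can never hold most of the subgraph counts. The matching lower bound uses two networks whose ego-networks are isomorphic outside a very small set of nodes.

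## Networks and samples

**The Netdis sums.** A network $G$ is a simple undirected graph with $n$ nodes. Fix $k\ge3$ and a radius $r\ge2$; the usual choice is $k=4$, $r=2$. A *graphlet* is a set of $k$ nodes inducing a connected graph, and its type $w$ is the isomorphism class of that graph.

The ego-network $B(v)$ is the graph induced by the nodes within distance $r$ of $v$. It has $n_v$ nodes, edge density $\delta_v$, and $N_w(v)$ graphlets of type $w$. Put $Y_v=\sum_wN_w(v)$ and $Z_v=\binom{n_v}{k}$. The reference supplies a *profile* of functions $\rho_w:[0,1]\to[0,1]$, giving the expected frequency of each type at each density. The centred counts and their sums are

$$f_w(v)=N_w(v)-Z_v\rho_w(\delta_v),\qquad S_w(G)=\sum_v f_w(v),$$

with $f(v)=0$ if $n_v<k$. We measure errors in the $\ell_1$ norm $\|\cdot\|$, relative to the *mass*

$$W(G)=\sum_v\sum_w\big(N_w(v)+Z_v\rho_w(\delta_v)\big)\ \ge\ \|S(G)\|.$$

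We assume throughout that $W>0$.

**The score.** For $a=S(G)$ and $b=S(H)$ let $\sigma_w=(a_w^2+b_w^2)^{1/2}$. The Netdis score is

$$\mathrm{netd}(a,b)=\frac12\Big(1-\frac{R}{\sqrt{PQ}}\Big),\qquad P=\sum_w\frac{a_w^2}{\sigma_w},\quad Q=\sum_w\frac{b_w^2}{\sigma_w},\quad R=\sum_w\frac{a_wb_w}{\sigma_w}.$$

Terms with $\sigma_w=0$ are omitted, and we set the score to $1/2$ if $a$ or $b$ vanishes. The pair $(G,H)$ is *$\kappa$-stable* if both $\|a\|$ and $\|b\|$ are at least $\kappa\max\{W(G),W(H)\}$.

**Types of centring.** A profile is *matched* if $\rho_w(x)\le Kx^{k-1}$ for some constant $K$. Examples are the zero profile and the expected frequencies in an Erdős–Rényi graph of density $x$.

A profile is *binned* if it is constant on some interval $[0,\delta_0)$ with $\delta_0>0$, as happens when a reference network is divided into finitely many density bins<sup>2</sup>. A binned profile has a *floor* if $\rho(0)\ne0$. A binned profile without a floor is matched.

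**Types of sample.** A sample consists of the ego-networks of $m$ seeds, drawn uniformly with replacement. In an *unlabelled* sample only their rooted isomorphism types are seen. In a *labelled* sample the node identities are seen too. In both cases $n$ is known.

Constants $c,C>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $k$, $r$ and the profile.

## Results

**Plain sub-sampling.** For seeds $v_1,\dots,v_m$, the plain estimator is $\hat S=\frac nm\sum_i f(v_i)$. Up to scaling, this is the sampled sum used by Ali *et al.*<sup>3</sup>. Define

$$\theta=\frac{(k-1)^2}{k^3-k+1}\quad(r=2),\qquad \theta=\frac{k-1}{(k-1)(k+r)+2}\quad(r=3,4),\qquad \theta=\frac1{2k+4}\quad(r\ge5).$$

**Theorem 1.** *For a matched profile, every network and every $m\ge1$,*

$$E\|\hat S-S\|^2\le C\,\frac nm\,W^{2-\theta}.$$

Thus order $n/W^\theta$ seeds give a fixed relative accuracy, however unequal the neighbourhoods are and however much they overlap. The theorem follows from a deterministic inequality.

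**Proposition 1.** *Every network satisfies $\sum_vY_v^2\le C\big(\sum_vY_v\big)^{2-\theta}$.*

The restriction $r\ge2$ is needed. In a star, the only one-step ego-network containing a graphlet is that of the hub.

**Using the overlaps.** A labelled ego-network also carries information about the ego-networks of its other nodes. The *pooled estimator* $\tilde S$, defined in equation (4), uses this information. It is unbiased and has no tuning parameter.

**Theorem 2.** *Let the profile be binned, possibly zero. Take a labelled sample whose size is Poisson with mean $m\ge2n/W^{1/(k+1)}$. Then for every network*

$$E\|\tilde S-S\|\le C\,W\Big(\frac{n}{m\,W^{1/(k+1)}}\Big)^{1/2}.$$

Both theorems carry over to the score.

**Proposition 2.** *Let $(G,H)$ be $\kappa$-stable. If $S(G)$ and $S(H)$ are replaced by estimates with errors $\varepsilon_GW(G)$ and $\varepsilon_HW(H)$, the score changes by at most $C\kappa^{-2}(\varepsilon_G+\varepsilon_H)$.*

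**Limits of sub-sampling.** The next result applies to arbitrary, possibly randomised, methods.

**Theorem 3.** *There is $c>0$ such that the following holds for all large $n$. Suppose that one of these conditions is met.*

*(a) The profile is matched, $k\ge4$, $r\in\{2,3,4\}$, and the method sees an unlabelled sample of size $m\le cn^{1-\theta}$.*

*(b) The profile has a floor, and the method sees an unlabelled sample of size $m\le cn$.*

*(c) The profile is matched or binned, and the method inspects $m\le cn^{k/(k+1)}$ labelled ego-networks, which it may choose adaptively.*

*Then on some connected $n$-node network with $W\asymp n$, its estimate of $S$ has error at least $cW$ with probability at least $2/5$. Likewise, on some $c$-stable pair of such networks, its estimate of the score has error at least $c$ with probability at least $2/5$, even if the second network is fully known.*

**Choice of sample size.** For $k=4$, every connected network with $n\ge4$ has $W\ge n/2$. Indeed, $n_v<4$ is possible only when $r=2$ and $v$ is a leaf whose neighbour $u$ has degree two. In that case $n_u\ge4$, and $u$ determines $v$.

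Theorems 1–3 now give Table 1. The upper bound in its second row is the elementary estimate $E\|\hat S-S\|^2\lesssim (n/m)W^2$.

| Sample and profile | $r=2$ | $r=3$ | $r=4$ | Attained by |
|---|---|---|---|---|
| Unlabelled, matched | $n^{52/61}$ | $n^{20/23}$ | $n^{23/26}$ | $\hat S$ |
| Unlabelled, with a floor | $n$ | $n$ | $n$ | $\hat S$ |
| Labelled, binned or zero | $n^{4/5}$ | $n^{4/5}$ | $n^{4/5}$ | $\tilde S$ |

**Table 1.** Order of the sample size that is necessary and sufficient to estimate $S$ within $\varepsilon W$, with probability $2/3$, on all connected $n$-node networks. Here $k=4$ and $\varepsilon$ is a sufficiently small constant.

The mass need not be known in advance. Its plain estimate $\hat W$ is non-negative and unbiased, so $W\ge\alpha\hat W$ with probability at least $1-\alpha$. Substituting this into Theorem 1 bounds the relative error in terms of the sample alone.

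## Discussion

With matched centring, a fixed number of ego-networks is too few in the worst case, and on networks with $W\gtrsim n$ a fixed proportion is more than is needed. The hidden dense region noticed by Ali *et al.*<sup>3</sup> accounts for the exponent $4/5$. It is the decisive obstacle when labels are used.

Without labels there is a more serious obstacle. A few nodes can each reach a very large number of moderately dense regions at the boundary of their ego-networks. A floor in the centring creates another, because a single large, sparse ego-network can then dominate the expected counts. The pooled estimator overcomes both without collecting larger ego-networks.

These are worst-case statements, and they are consistent with much smaller samples succeeding on homogeneous networks. We have not optimised the constants, and we count ego-networks rather than running time. The optimal dependence on $\varepsilon$ remains open, as does the optimal unlabelled exponent for matched profiles when $k=3$ or $r\ge5$.

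Some stability condition is needed in Proposition 2. The vectors $(1,0)$ and $(t,0)$ have score $0$, whereas the score of $(1,0)$ and $(t,\varepsilon t)$ tends to $1/2$ as $t\downarrow0$, for every $\varepsilon>0$.

## Methods

**Counting graphlets.** Write $d(u)$ for the degree of $u$ in $G$, $d_v(u)$ for its degree in $B(v)$, and $A=\sum_vY_v$. Call $v$ *active* if $n_v\ge k$. The first lemma is standard; charging a graphlet to a node of largest degree is also central to graphlet sampling<sup>11</sup>.

**Lemma 1.** *(i) In any graph, a non-empty set $J$ of at most $k$ nodes lies in at most $(kD)^{k-|J|}$ graphlets whose nodes all have degree at most $D$. (ii) A connected graph with at least $k$ nodes has $\asymp\sum_ud(u)^{k-1}$ graphlets.*

*Proof.* For (i), grow the graphlet from $J$ by adding one adjacent node at a time, with at most $kD$ choices at each step. The upper bound in (ii) follows by charging each graphlet to a node of largest degree. For the lower bound, each $u$ lies in at least $\max\{1,\binom{d(u)}{k-1}\}$ graphlets, and each graphlet has $k$ nodes. ∎

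The average degree of $B(v)$ is $(n_v-1)\delta_v$. By Lemma 1 and Jensen's inequality, every active $v$ satisfies

$$Y_v\asymp\sum_{u\in B(v)}d_v(u)^{k-1}\ \ge\ \max\{n_v,\ Z_v\delta_v^{k-1}\}.\tag{1}$$

For a matched profile this gives $\|f(v)\|\lesssim Y_v$ and $W\asymp A$. For a profile with a floor it gives $\sum_vZ_v\lesssim W$, on treating $\delta_v<\delta_0$ and $\delta_v\ge\delta_0$ separately.

Let $V^*$ be the set of nodes lying in the ego-network of some active node. Let $\gamma(u)$ be the number of nodes within distance $r-1$ of $u$. Since $r\ge2$, we have $\gamma(u)>d(u)$.

**Lemma 2.** $\displaystyle\sum_{u\in V^*}d(u)^k\le\sum_{u\in V^*}\gamma(u)\,d(u)^{k-1}\lesssim A.$

*Proof.* If $d(u)\ge k-1$, each of the $\gamma(u)$ nodes $v$ within distance $r-1$ of $u$ is active and has $d_v(u)=d(u)$. Summing (1) over $v$ bounds these terms.

For the other terms it suffices to bound $\sum_{u\in V^*}\gamma(u)$. An active $u$ has $\gamma(u)\le n_u\lesssim Y_u$. Any other $u$ has $\gamma(u)<k$, and $|V^*|\le\sum_{v\text{ active}}n_v\lesssim A$. ∎

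**Proof of Proposition 1 and Theorem 1.** Sums over $v$ are restricted to active nodes.

*Radius two.* Hölder's inequality and Lemma 2 give

$$n_v\le1+\sum_{x\sim v}d(x)\lesssim d(v)^{1-1/k}A^{1/k},\qquad Y_v\lesssim\sum_{u\in B(v)}d(u)^{k-1}\lesssim n_v^{1/k}A^{1-1/k}.$$

Hence $\pi_v=Y_v/A$ satisfies $\pi_v\lesssim(d(v)/A)^{(k-1)/k^2}$. With $\lambda=k^3/(k-1)$, Lemma 2 yields $\sum_v\pi_v^\lambda\lesssim A^{1-k}$. The $\pi_v$ sum to one, so Jensen's inequality gives

$$\sum_v\pi_v^2\le\Big(\sum_v\pi_v^\lambda\Big)^{1/(\lambda-1)}\lesssim A^{-(k-1)/(\lambda-1)}=A^{-\theta}.$$

*Larger radii.* Put $D=A^\theta$ and call $u$ *quiet* if $\gamma(u)\le D$. A node within distance $r-2$ of a quiet node has a closed neighbourhood of size at most $D$. Let $q_j(x)$ be the number of quiet nodes within distance $j$ of $x$. In (1), each quiet node contributes at most $D^{k-1}$, and by Lemma 2 the others contribute $O(A/D)$ in total. Thus

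$$Y_v\lesssim A/D+D^{k-1}q_r(v).\tag{2}$$

We must show that $\sum_vY_v^2\lesssim A^2/D$.

*Radii three and four.* Let $x\in V^*$. Each node counted by $q_{r-1}(x)$ is reached from $x$ in $r-1$ steps, where a step may stay in place. There are at most $d(x)+1$ choices for the first step and $D$ for each later one. So $q_{r-1}(x)\lesssim d(x)D^{r-2}$. Also $q_{r-1}(x)\le\gamma(x)$, and Lemma 2 gives

$$\sum_{x\in V^*}q_{r-1}(x)^k\lesssim A\,D^{(r-2)(k-1)}.$$

Since $q_r(v)\le\sum_{x\sim v}q_{r-1}(x)$, Hölder's inequality gives

$$q_r(v)^k\lesssim d(v)^{k-1}A\,D^{(r-2)(k-1)}.$$

Each quiet node of $B(v)$ lies in the closed neighbourhood of a node within distance $r-1$ of $v$. That neighbourhood has size at most $D$, because $r\ge3$. Hence $q_r(v)\le D\gamma(v)$. Multiplying the two bounds and using Lemma 2 again,

$$\sum_vq_r(v)^{k+1}\lesssim A^2D^{(r-2)(k-1)+1}.\tag{3}$$

Nodes with $q_r(v)\le A/D^k$ have $Y_v\lesssim A/D$ by (2), so they contribute $O(A^2/D)$. For all other nodes,

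$$Y_v^2\lesssim D^{2k-2}q_r(v)^2\le D^{2k-2}(D^k/A)^{k-1}q_r(v)^{k+1}.$$

By (3), these contribute at most a constant times $A^{3-k}D^{(k-1)(k+r)+1}=A^2/D$.

*Radius at least five.* Let $h=\lfloor r/2\rfloor$ and let $X$ be the set of nodes within distance $h$ of $v$. Every $z\in X$ has $X\subset B(z)$. By (1), either $|X|<k$ or $A\gtrsim|X|^2$, and so $|X|\lesssim\sqrt A$.

A quiet node of $B(v)$ is within distance $r-h\le r-2$ of some $z\in X$. It is therefore within distance $r-h-1$ of one of the at most $D$ nodes $z'$ in the closed neighbourhood of $z$. The quiet nodes this close to a given $z'$ are within distance $r-1$ of each other, so there are at most $D$ of them. Hence $q_r(v)\lesssim D^2\sqrt A=A/D^k$. By (2), $Y_v\lesssim A/D$ for every $v$, which completes the proof of Proposition 1.

Finally, $\hat S$ is unbiased and $\operatorname{Var}\hat S_w\le\frac nm\sum_vf_w(v)^2$. For a matched profile this is $\lesssim\frac nm\sum_vY_v^2\lesssim\frac nmW^{2-\theta}$, which proves Theorem 1. ∎

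**The pooled estimator.** Split the seeds into two samples by fair coin tosses, and put $p=m/(2n)$. Let $p\xi_u$ and $p\xi'_u$ be the numbers of times that $u$ occurs in the two samples. These are independent Poisson variables with mean $p$. The variables $\eta_u=1-\xi_u$ and $\eta'_u=1-\xi'_u$ have mean zero, variance $1/p$ and first absolute moment at most $2$. Write $\xi_J$ and $\eta_J$ for products over a set $J$.

For a $k$-set $U$ define

$$g(U)=\xi_U+\sum_{u\in U}\eta_u\,\xi_{U\setminus\{u\}}=1+\sum_{J\subset U,\ |J|\ge2}(-1)^{|J|}(1-|J|)\,\eta_J .$$

This is the Poisson form of a weight introduced by Klusowski and Wu<sup>6</sup> for global counts. It has no linear term in $\eta$, and it vanishes unless all but at most one node of $U$ are seeds of the first sample. We apply it inside every ego-network, sampled or not:

$$\hat N_w(v)=\sum_{U\subset B(v)\text{ of type }w}g(U),\qquad \hat Z_v=\sum_{U\subset B(v),\ |U|=k}\xi_U .$$

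Both quantities can be computed from the sample. A seed $x$ lies in $B(v)$ exactly when $v\in B(x)$, which determines $\hat Z_v$. If $g(U)\neq0$, every pair in $U$ contains a seed, so the type of $U$ is known. It remains to decide whether an unsampled node $u\in U$ lies in $B(v)$, given that the seeds in $U$ do. This node is adjacent to a seed $x\in U$, and $v\in B(x)$. Any path of length at most $r$ from $u$ to $v$ therefore lies inside $B(x)$, where it is observed.

We use these predictions in a difference estimator, as in survey sampling<sup>12</sup>:

$$\tilde S_w=\sum_v\Big[\xi'_v\,f_w(v)+\eta'_v\big(\hat N_w(v)-\rho_w(0)\hat Z_v\big)\Big].\tag{4}$$

Its error is $\tilde S_w-S_w=\sum_v\eta'_ve_v$, where

$$e_v=\big(\hat N_w(v)-N_w(v)\big)-\rho_w(0)(\hat Z_v-Z_v)+\big(\rho_w(\delta_v)-\rho_w(0)\big)Z_v.\tag{5}$$

The $e_v$ are independent of the second sample, so $\tilde S$ is unbiased.

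**Lemma 3.** *Let $\mathcal C$ be a family of $j$-sets, with $j\le k$, and let $D\ge1/p$. Suppose that each non-empty $J$ lies in $\ell(J)\lesssim D^{j-|J|}$ members of $\mathcal C$. If $X=\sum_{J\ne\emptyset}x_J\eta_J$ with $|x_J|\lesssim\ell(J)$, then $EX^2\lesssim|\mathcal C|D^{j-1}/p$.*

*Proof.* The $\eta_J$ are orthogonal, with $E\eta_J^2=p^{-|J|}$. Hence

$$EX^2\lesssim\sum_{J\neq\emptyset}p^{-|J|}\ell(J)^2=\sum_{U\in\mathcal C}\ \sum_{\emptyset\ne J\subset U}p^{-|J|}\ell(J)\lesssim|\mathcal C|D^{j-1}/p.\qquad∎$$

**Proof of Theorem 2.** Put $\Lambda=W^{1/(k+1)}$ and $\varepsilon=(p\Lambda)^{-1/2}\le1$. For any variables $y_v$ independent of the second sample,

$$E\Big|\sum_v\eta'_vy_v\Big|\le\min\Big\{\Big(\frac1p\sum_vEy_v^2\Big)^{1/2},\ 2\sum_vE|y_v|\Big\}.$$

It is therefore enough to split (5) into a bounded number of parts $y_v$, each satisfying one of

$$\text{(I)}\quad\sum_vEy_v^2\lesssim W\Lambda^k,\qquad\qquad\text{(II)}\quad\sum_vE|y_v|\lesssim\varepsilon W.$$

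Only active nodes contribute. The first term of (5) is the sum of $g(U)-1$ over the graphlets of type $w$ in $B(v)$, and we divide these graphlets into two classes.

*Graphlets without a hub.* Consider those whose nodes all have $d_v(u)\le\Lambda$. Lemmas 1(i) and 3, with $j=k$ and $D=\Lambda$, give $Ey_v^2\lesssim Y_v\Lambda^{k-1}/p\le Y_v\Lambda^k$. So (I) holds.

*Graphlets with a hub.* Assign each remaining graphlet $U$ to one of its nodes $h$ of largest degree $D=d_v(h)>\Lambda$. Fix $h$. By Lemma 1(i), the sets $U\setminus\{h\}$ form a family of size $O(D^{k-1})$ to which Lemma 3 applies with $j=k-1$.

Every term of $g(U)-1$ involves a node other than $h$. So the graphlets assigned to $h$ contribute $X+\eta_hX'$, where $X$ and $X'$ are independent of $\eta_h$ and have the form in Lemma 3. Therefore

$$E|X+\eta_hX'|\lesssim(D^{2k-3}/p)^{1/2}\le\varepsilon\,d_v(h)^{k-1}.$$

Summing over $h$ and $v$ and using (1) gives (II).

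*The floor.* The second term of (5) is present only if there is a floor, and then $\sum_vZ_v\lesssim W$. Apply Lemma 3 to all $k$-subsets of $B(v)$, with $D=\max\{n_v,\Lambda\}$. If $n_v\le\Lambda$, then $E(\hat Z_v-Z_v)^2\lesssim Z_v\Lambda^k$, so these nodes satisfy (I). If $n_v>\Lambda$, then $E|\hat Z_v-Z_v|\lesssim(Z_vn_v^{k-1}/p)^{1/2}\lesssim\varepsilon Z_v$, so these nodes satisfy (II).

*The other bins.* The last term of (5) is at most $Z_v$ in absolute value, and it vanishes unless $\delta_v\ge\delta_0$. In that case $Z_v\lesssim Y_v$ by (1). Jensen's inequality and Lemma 2 also give $n_v^{k+1}\lesssim\sum_{u\in B(v)}d(u)^k\lesssim W$, so $Z_v\lesssim\Lambda^k$. Thus $Z_v^2\lesssim Y_v\Lambda^k$, and (I) holds. ∎

**Proof of Proposition 2.** The summands of $P$, $Q$ and $R$ are functions of $(a_w,b_w)$ that are positively homogeneous of degree one and smooth away from the origin. They are therefore Lipschitz, and a total error $e$ in $(a,b)$ changes $P$, $Q$ and $R$ by $O(e)$.

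By the Cauchy–Schwarz inequality, $P\ge\|a\|^2/(\|a\|+\|b\|)$, and similarly for $Q$. So both are at least $\mu=\frac12\kappa^2\max\{W(G),W(H)\}$. As $|R|\le\sqrt{PQ}$, the score changes by $O(e/\mu)$ when $e/\mu$ is below a small constant. Otherwise this bound is trivial, because the score lies in $[0,1]$. ∎

**Plan of the proof of Theorem 3.** Each example is built on a *frame*, a cycle whose length brings the number of nodes to $n$. Attaching one of two versions of a gadget with $o(n)$ nodes gives connected networks $G_0$ and $G_1$. Put $\Delta=S(G_1)-S(G_0)$. We check three properties.

- **(A)** Both masses are $O(n)$, and $\|\Delta\|\gtrsim n$.
- **(B)** The observations from $G_0$ and $G_1$ can be coupled to agree with probability at least $9/10$.
- **(C)** There is a *ballast*, a structure with $o(n)$ nodes and mass $O(n)$, which can be placed on the frame far from the gadget. It changes both vectors $S(G_i)$ by a vector $\beta$ at distance $\gtrsim n$ from the line $\mathbb R\Delta$.

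Adding the ballast does not affect (A) or (B). By (C) and the triangle inequality, $S(G_0)$ is at distance $\gtrsim n$ from $\mathbb R\Delta$ either with the ballast or without it. Choose that version. The same then holds for $S(G_1)$, so both norms and both masses are of order $n$.

The pairs $(S(G_1)/n,S(G_0)/n)$ thus lie in a fixed compact set of linearly independent pairs. On this set the score is continuous, and it is positive by the equality case of the Cauchy–Schwarz inequality. It is also unchanged by a common rescaling. So $(G_1,G_0)$ has score $\gtrsim1$, while $(G_0,G_0)$ has score $0$, and both pairs are $c$-stable.

When the observations agree, the method returns the same answer for both networks, and this answer is wrong by at least half the gap for one of them. By (B), for one of the two networks this happens with probability at least $9/20$. It remains to construct the examples.

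**Two building blocks.** A *star* consists of $D$ pendant nodes attached to one frame node. It creates $D+O(1)$ ego-networks that are trees with $D+O(1)$ nodes. Each has $(1+o(1))D^{k-1}/(k-1)!$ star graphlets and $O(D^{k-2})$ others.

- For a matched profile take $D=\lfloor n^{1/k}\rfloor$. The centring is $O(D)$ per ego-network, so up to $o(n)$ the change $\beta$ is $n/(k-1)!$ times the unit vector of the star type.
- For a profile with a floor take $D=\lfloor n^{1/(k+1)}\rfloor$. Then $\beta=-n\rho(0)/k!+o(n)$.

A *dense insert* adds edges to an arc of $2t$ consecutive frame nodes, where $t=\lfloor n^{1/(k+1)}\rfloor$. The first version turns the arc into $K_{t,t}$. The second turns its two halves into cliques joined by a perfect matching, which contains the middle edge of the arc and matches its two ends.

Both graphs have $t^2$ edges and diameter two, and every node other than the two ends is adjacent to exactly one end. So the ego-networks of these $2t-2$ nodes have the same sizes and densities in both versions, and their centring terms agree. Only $O(1)$ other ego-networks are affected, with mass $O(t^k)=o(n)$.

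The first graph has order $t^k$ star graphlets and no cliques. The second has order $t^k$ cliques and $O(t^{k-1})$ stars. Each insert thus has mass $O(n)$, and passing from the first to the second changes $S$ by a vector $\Gamma$ with

$$\Gamma_{\rm clique}\gtrsim n,\qquad-\Gamma_{\rm star}\gtrsim n.\tag{6}$$

**Proof of Theorem 3(a).** For an integer $s$, put

$$(L,F,M)=\big(s^{(k-1)^2},\,s^{k(k-1)},\,s^{k^2-k+1}\big)\ \text{ if }r=2,\qquad (L,F,M)=\big(s^{k-1},\,s^k,\,s^k\big)\ \text{ if }r=3,4.$$

Take the largest $s$ with $L\le n^\theta$. Then $F^{k-1}=L^k$, $L=o(F)$ and $F\le M\le L^2$.

*The gadget.* Start from a tree whose root is at level $1$ and whose leaves are at level $r$. The root has $F$ children, and each node at levels $2,\dots,r-1$ has $L$ children. Partition the leaves into *blocks* of $L$ siblings.

A *module* consists of twelve copies of this tree in cyclic order, with corresponding blocks of consecutive trees completely joined by *cross edges*. A module is bipartite. Take $M$ modules and colour the trees of each one as follows:

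$$G_0:\ +\,+\,+\,-\,-\,-\,+\,+\,+\,-\,-\,-\qquad\qquad G_1:\ +\,+\,-\,-\,+\,+\,+\,+\,-\,-\,-\,-$$

At level $0$ add $L$ *centres* of each colour, and join each centre to all roots of its colour. Identify one centre with a frame node.

The number $\nu_j$ of nodes at level $j$ satisfies $\nu_1\asymp M$ and $\nu_j\asymp MFL^{j-2}$ for $j\ge2$. Substituting the parameters gives

$$\nu_rL^k\asymp LM^{k-1}\nu_{r-1}\asymp L^{1/\theta}\asymp n.\tag{7}$$

*The ego-networks agree outside the centres.* Let $v$ be at level $j\ge1$ in a tree of colour $\chi$. Centres of the other colour are more than $r$ steps away. So the node set of $B(v)$ is $X\cup X'$, where $X$ is the ball of radius $r$ around $v$ inside its module, and $X'$ is the set of nodes within distance $r-j$ of the centres of colour $\chi$.

The set $X$ does not depend on the colouring. The set $X'$ consists of these centres, the levels $1,\dots,r-j$ of all $6M$ trees of colour $\chi$, and $O(1)$ frame nodes. It contains no leaves.

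Consider a tree of the module at cyclic distance $\tau\ge1$ from the tree of $v$. Reaching it inside the module takes at least $r-j$ steps down and $\tau$ steps across, so $X$ meets it only at levels $r-j+\tau$ and below, towards the leaves. Outside the tree of $v$, the sets $X$ and $X'$ are therefore disjoint. They are joined there only when $\tau=1$ and the tree has colour $\chi$, by the edges from level $r-j+1$ to level $r-j$.

By the rotation and reflection symmetries of the module, the rooted type of $B(v)$ depends only on $j$, $\chi$ and the number of adjacent trees of colour $\chi$. In both colourings, each colour has four trees with one such neighbour and two trees with two. Frame nodes other than the centre see no leaves, so their ego-networks also agree.

Thus the two lists of ego-network types differ in at most $2L$ entries. The samples can be coupled to differ with probability at most $2mL/n$, which gives (B).

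*The mass.* By (1), it suffices to bound $\sum_v\sum_{u\in B(v)}d_v(u)^{k-1}$. Up to a constant, we may treat separately the edges from $u$ to its children, its edges to its parents, its cross edges and its frame edges. Frame edges contribute $O(n)$.

Suppose that $B(v)$ contains a cross edge at the leaf $u$. Then either $v$ is a centre, or $v$ reaches both ends of the edge within $r$ steps inside the module. In the second case, bipartiteness puts $v$ within distance $r-1$ of the block of $u$ or of an adjacent block. As $r\le4$, there are $O(L)$ such nodes $v$. So cross edges contribute $O(\nu_r\cdot L\cdot L^{k-1})=O(n)$.

Let $n_{(j)}$ be the largest ego-network size at level $j$. A node at that level lies in at most $n_{(j)}$ ego-networks. If $u$ has $D$ children, of which $x$ lie in $B(v)$, we use $x^{k-1}\le D^{k-2}x$ and charge $D^{k-2}$ to each of these children. Edges to children then contribute at most a constant times

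$$\nu_1n_{(1)}LM^{k-2}+\nu_2n_{(2)}F^{k-2}+\sum_{j=3}^r\nu_jn_{(j)}L^{k-2}.\tag{8}$$

Edges to parents obey the same bound, since a root has $L\le M$ parents and every other tree node has one. Counting the nodes of $X\cup X'$, and using $L\le F\le M\le L^2$, gives

$$n_{(1)}\lesssim\nu_{r-1},\qquad n_{(2)}\lesssim FL^{r-2},\qquad n_{(j)}\lesssim FL^{r-j}+L^2\lesssim L^{r-j+2}\quad(j\ge3).$$

By (7) and $F^{k-1}=L^k$, every term of (8) is $O(n)$. Hence $W(G_i)\lesssim n$.

*The difference.* Only the centres contribute to $\Delta$. The ego-network of a centre consists of the centres and trees of its colour, together with $O(1)$ frame nodes. It has the same numbers of nodes and edges in $G_0$ and $G_1$, so the centring cancels.

By Lemma 1(i), the number of its graphlets that contain a node other than a leaf is

$$O\big(LM^{k-1}+MF^{k-1}+\nu_{r-1}L^{k-1}\big)=o(\nu_rL^{k-1})=o(n/L).$$

The first two terms count graphlets whose node of largest degree is a centre or a root. The third counts the rest, in which all degrees are at most $2L+1$.

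A graphlet made of leaves occupies a run of two, three or four consecutive blocks of one colour. For each colour, both colourings have four runs of two consecutive trees and two runs of three. Only $G_1$ has a run of four.

Since $k\ge4$, each of the order $\nu_r/L$ runs of four blocks carries order $L^k$ graphlets that meet all four blocks. These contain an induced path on four nodes, so they are not stars. Summing over the $2L$ centres gives $\|\Delta\|\asymp\nu_rL^k\asymp n$ and $\Delta_{\rm star}=o(n)$. This proves (A), and a star serves as the ballast in (C). ∎

In these networks $A\asymp n$ and each of the $2L$ centres has $Y_v\gtrsim n/L$. So the exponent in Proposition 1 is sharp for $k\ge4$ and $r\le4$.

**Proof of Theorem 3(b).** Let $F=2\lfloor n^{1/(2k)}\rfloor$. Choose two distant frame nodes as hubs, and hang $F$ paths of $r-1$ nodes from each. Call a path *full* if its last node receives $F$ further pendant neighbours. In $G_0$, half the paths at each hub are full. In $G_1$, all paths at the first hub are full and none at the second.

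The pendant nodes of a path are seen only from that path, from each other and from its hub. So the lists of ego-network types agree apart from the two hubs, which gives (B).

Apart from the hubs, $O(F^2)$ ego-networks are affected by the gadget. Each has $O(F)$ nodes, so their mass is $O(F^{k+2})=o(n)$. The ego-networks of the hubs are trees with $O(F^k)$ graphlets, and their densities tend to zero. Both have $(\frac12+o(1))F^2$ nodes in $G_0$, while in $G_1$ they have $(1+o(1))F^2$ and $O(F)$ nodes. Hence the masses are $O(n)$, and

$$\Delta=-\frac{(1-2^{1-k})F^{2k}}{k!}\,\rho(0)+o(n).$$

This gives (A). Up to $o(n)$, the coordinates of $\Delta$ have one sign, so by (6) the vector $\Gamma$ is at distance $\gtrsim n$ from $\mathbb R\Delta$. The two dense inserts change $S$ by vectors whose difference is $\Gamma$. One of them therefore serves as the ballast in (C). ∎

**Proof of Theorem 3(c).** Hiding a small dense graph is a familiar device<sup>3,7,9</sup>. Let the gadget be a dense insert in its two versions. Then $\Delta=\Gamma$, and (A) follows from (6). For either kind of profile, a star gives a vector $\beta$ of norm $\asymp n$ whose coordinates have one sign up to $o(n)$. By (6), this gives (C).

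Place the insert on a uniformly random arc, among the at least $n/2$ arcs far from the ballast. Its position does not affect $S$ or $W$. Fix the internal randomness of the method and run it on the network without the insert. Each node that it inspects is within distance $r$ of the arc with probability $O(t/n)$. With probability $1-O(mt/n)$ none of them is, and then the runs on $G_0$ and $G_1$ both coincide with this run.

This gives (B), averaged over the position of the arc. The resulting bound on the probability of error then holds for at least one fixed position. ∎
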